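# A Direct Sum Theorem for Sampling the Interacting Particle Langevin Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Interacting Particle Langevin Algorithm maximises a marginal likelihood by sampling a Gibbs measure on one parameter and $N$ latent particles, and it pays for every particle at every iteration. All particles see the same potential, so one may hope that the evaluations spent on some of them make the others cheap. This is true for Gaussian models, where the cost need never exceed the dimension. We prove that it fails in general. For smooth, strongly log-concave models with a large condition number $\kappa$, every algorithm that samples the $N$-particle measure needs nearly $N\sqrt\kappa$ evaluations of the potential. This holds even if the minimiser is known, each evaluation returns the derivatives of all orders, and the latent dimension depends only polylogarithmically on $N$. The same bound holds for $N$ independent draws from one log-concave distribution. We then extend the result to arbitrary estimators: with $Q$ evaluations, no method has a worst-case error much below the equilibrium bound for $1+Q/\sqrt\kappa$ particles.

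## 1 Introduction

Latent variable models are commonly fitted by maximising the likelihood that remains once the unobserved variables are integrated out. Given data $y$ and a joint density $p_\theta(x,y)$, with $\theta\in\mathbb R^{d_\theta}$ and $x\in\mathbb R^{d_x}$, maximum marginal likelihood estimation (MMLE) asks for the maximiser $\bar\theta^\star$ of $\int p_\theta(x,y)\,dx$. This integral is rarely available. Practical versions of the EM algorithm [10] replace it by simulation, and spend most of their time evaluating the potential $U(\theta,x)=-\log p_\theta(x,y)$ and its gradient.

Particle methods carry out this simulation with $N$ copies of the latent variable, which move together with the parameter [17, 4]. Akyildiz, Crucinio, Girolami, Johnston and Sabanis [1] added noise to the parameter and obtained the Interacting Particle Langevin Algorithm (IPLA). It discretises a diffusion with invariant law

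$$\pi^N_\star(\theta,x_1,\dots,x_N)\propto \exp\Big(-\sum_{i=1}^N U(\theta,x_i)\Big),\tag{1.1}$$

a measure also used in earlier Markov chain methods [12]. They show that $N$ acts as an inverse temperature for $\theta$, so any sampler for (1.1) solves the MMLE problem when $N$ is large. Kinetic variants need fewer iterations [24]. In all of these methods, the number of evaluations is the number of particles multiplied by the number of iterations.

It is not evident that this product is necessary. The particles explore a single function, and at high accuracy they far outnumber its arguments. An algorithm could use the early evaluations to learn a preconditioner [13], a surrogate [8], an envelope [16] or a transport field [22], and then produce the remaining particles cheaply. For Gaussian models this removes the condition number from the cost altogether. In stochastic convex optimisation, too, the costs of ill-conditioning and of noise add rather than multiply [15]. We therefore ask: *can the particles share the cost of a badly conditioned model?*

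**Contributions.** We show that, in the worst case, they cannot. Under the assumptions of [1], sampling (1.1) needs nearly $\sqrt\kappa$ evaluations *per particle*, where $\kappa$ is the condition number (Theorem 1). This remains true when $N$ is exponential in a power of the dimension. The exponent $1/2$ is the best known for a single draw [7], but the Gaussian examples behind that bound become free after $d_x$ evaluations. We also show that abandoning (1.1) does not help: every estimator of $\bar\theta^\star$ pays the same price for each unit of inverse temperature (Theorem 2). The main new ingredient is a family of nested optimisation problems that vary over the latent space on different length scales. The nesting prevents an algorithm from carrying a solution cheaply from one particle to the next.

Section 2 sets up the problem and explains the argument. Section 3 constructs the hard models and proves the sampling bound, and Section 4 extends it to arbitrary estimators. Section 5 discusses related work and Section 6 concludes. The propositions are proved in Appendices A and B.

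### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear map. The $r$th derivative of $f$ is $D^rf$, with $D^0f=f$. The standard Gaussian measure on any Euclidean space is $\nu$, and $\mathbf 1$ is the vector of ones. The letter $C$ denotes universal constants that may change from line to line.

## 2 Background and main results

### 2.1 Maximum marginal likelihood estimation and the particle measure

Let $k(\theta)=\int e^{-U(\theta,x)}dx$ and $K=-\log k$. The $\theta$-marginal of (1.1) is proportional to $e^{-NK}$. If $U$ is $\mu$-strongly convex, the concentration bound of [1] gives

$$\int\|\theta-\bar\theta^\star\|^2\,d\pi^N_\star\le \frac{2d_\theta}{\mu N}.\tag{2.1}$$

Accuracy $\varepsilon$ is thus reached with $N\asymp d_\theta/(\mu\varepsilon^2)$ particles. The evaluation counts in [1, Section 3.6] multiply this number by the number of iterations.

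### 2.2 Algorithms and their cost

A *query* at $v=(\theta,x)$ returns $U(v)$ and all derivatives of $U$ at $v$. An *algorithm with $Q$ queries* chooses each query point, and finally its output, as a measurable function of a random seed and the previous answers. It is defined for every sequence of answers, and it may compute without restriction between queries. A lower bound in this model applies in particular to gradient and Hessian methods, with any amount of adaptation.

### 2.3 The proof strategy and the main result

Fix an integer $S\ge2$. Up to logarithmic factors, Theorems 1 and 2 state that in the worst case

$$Q+N\gtrsim N\kappa^{\frac12-\frac1{2S}}\quad\text{for sampling (1.1)},\qquad \mathbb E\|\hat\theta-\bar\theta^\star\|^2\gtrsim\frac{d_\theta}{\mu}\min\Big\{1,\frac{\kappa^{\frac12-\frac1{2S}}}{Q}\Big\}\quad\text{for estimation}.$$

The first bound needs latent dimension $\kappa^{O(S)}\operatorname{polylog}N$, and the second needs $d_\theta\kappa^{O(S)}\operatorname{polylog}Q$. The rest of this subsection is an informal guide to the proof.

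Lower bounds in optimisation use a *chain*: a function of $T$ hidden coordinates, with curvature $T^2$, in which each query uncovers only one more coordinate. A fixed chain is useless here, because it has to be solved only once. We therefore take the coordinates to be random fields on $\mathbb R^d$ that decorrelate over a distance $\eta\sqrt d$. Posterior draws are about $\sqrt d$ apart, so each one meets a fresh chain. In high dimension these fields have very small Hessians, and the potential stays convex. Their gradients have size $1/\eta$, so $\kappa\approx(T/\eta)^2$.

An algorithm can now obtain a new particle in two ways. It can solve a fresh chain with $T$ queries, or it can drag a known solution across the space in $1/\eta$ short steps. The cheaper option costs at most $\kappa^{1/4}$, so a single chain does not give the result.

We use $S$ chains, with ranges $\eta_1\le\dots\le\eta_S=1$ and lengths $T_s\approx\eta_s\sqrt\kappa$. Chain $s$ is invisible wherever chain $s-1$ is unsolved. To drag one chain, the algorithm must then drag or solve again all the finer ones. Every choice of step length costs nearly $\sqrt\kappa$ queries per distance $\sqrt d$ travelled. Proposition 5 makes this precise by showing that all successful queries lie on a short path.

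## 3 Analysis

We consider potentials satisfying the following assumptions, with $\mu>0$ and $\kappa\ge2$.

**A1.** $U\in C^\infty(\mathbb R^{d_\theta+d_x})$ and $\mu I\preceq\nabla^2U\preceq\kappa\mu I$.

**A2.** $\|\nabla^2U(v)-\nabla^2U(v')\|\le\mu^{3/2}\|v-v'\|$ for all $v,v'$.

**A3.** $\nabla U(0)=0$.

A1 contains the Lipschitz and convexity assumptions of [1]. A2 is their additional smoothness assumption, with a constant that does not grow with $\kappa$. A3 gives away the joint minimiser. Replacing $U(v)$ by $U(cv)$ multiplies $\mu$ by $c^2$, divides $\bar\theta^\star$ by $c$, and preserves the assumptions. We may therefore take $\mu=9/10$ in all proofs.

**Example 1.** If $U$ is quadratic and satisfies A3, then $d_\theta+d_x$ gradient evaluations determine it up to a constant. After that, (1.1) can be sampled exactly for every $N$ without further queries.

For integers $S\ge2$ and $n\ge1$, put $\lambda_n=\log(\kappa^Sn)\ge\log4$ and

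$$\ell=\lceil C_0\lambda_n\rceil,\qquad d=\lceil(\kappa^S\ell)^{60}\rceil,\qquad B=\kappa^{24S},\qquad \Gamma=\ell^{-11}\kappa^{\frac12-\frac1{2S}}.$$

We will take $n=N$ in this section and $n=Q$ in Section 4. The universal constant $C_0$ is chosen last, and the constants $C$ do not depend on it. For large $C_0$, the number $\ell$ exceeds any prescribed universal constant, and

$$3S\le\ell,\qquad n\le e^{\ell/10},\qquad 2\kappa\le B^2\le d\le e^{\ell/10}.\tag{3.1}$$

We use these facts without further comment.

### 3.1 Local random fields

Our fields have the form $\langle\xi,\phi(u)\rangle$ with $\xi$ Gaussian. Near $u$, they depend only on the coefficients of $\xi$ in a *window* $I(u)$.

**Proposition 1 (Local features).** *There are an integer $M$, a finite set $I$, a smooth map $\phi:\mathbb R^d\to[0,\infty)^I$ with $\|\phi\|\equiv1$, and sets $I(u)\subset I$ such that $\phi_i$ vanishes near $u$ whenever $i\notin I(u)$. Moreover, for $\|u\|,\|u'\|\le2\kappa$:*

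1. *$|I(u)|\le9M$ and $\sqrt M\le\sum_i\phi_i(u)\le3\sqrt M$;*
2. *$\|D^r\phi(u)\|\le\ell^{5r}$ for $1\le r\le4$;*
3. *$\sum_{i\in I(u')}\phi_i(u)^2\le e^{-20\ell}$ if $\|u-u'\|\ge1$;*
4. *$|I(u)\setminus I(u')|\le M(\ell^3\|u-u'\|+e^{-\ell})$.*

*Proof.* See Appendix A.1. ∎

On the same ball, property 3 and the Cauchy–Schwarz inequality give

$$0\le\langle\phi(u),\phi(u')\rangle\le e^{-10\ell}\qquad\text{if }\|u-u'\|\ge1.\tag{3.2}$$

### 3.2 The potential and its regularity

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $T=\sqrt\kappa/\ell^{10}$, and suppose first that $T\ge1$. The ranges, lengths and amplitudes of the chains are

$$\eta_s=T^{s/S-1},\qquad T_s=\lceil T^{s/S}\rceil,\qquad b_s=\kappa^{10(S+1-s)}\qquad(1\le s\le S),$$

and we set $T_0=1$. For $w\in\mathbb R^{T_s}$, with the convention $w_0=7T_s$, define

$$h(t)=\int_{-\infty}^t\big(\chi(r-1)-\chi(2r/\kappa^4)\big)\,dr,\qquad H_s(w)=(7T_s)^2\sum_{j=1}^{T_s}h(w_{j-1}-w_j).$$

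Note that $h=0$ on $(-\infty,2]$. For $z=(z_1,\dots,z_S)$ with $z_s\in\mathbb R^{T_s}$, we nest the chains by setting $G_0=1$ and

$$G_s(z)=\prod_{r\le s}\chi(z_{r,T_r}/b_r),\qquad G=G_S,\qquad \Phi(z)=\sum_{s=1}^SG_{s-1}(z)\,b_s^2H_s(z_s/b_s).$$

If $T<1$, we omit the chains and put $\Phi=0$ and $G=1$.

Let $\xi_{s,j}$ be independent standard Gaussian vectors in $\mathbb R^I$. Let $\xi_0$ be an independent Gaussian vector with identity covariance and mean $\alpha M^{-1/2}\mathbf 1$, where $|\alpha|\le1$. For $x\in\mathbb R^d$ define

$$q_{s,j}(x)=\Big\langle\xi_{s,j},\phi\Big(\frac{x}{\eta_s\sqrt d}\Big)\Big\rangle,\qquad g(x)=\Big\langle\xi_0,\phi\Big(\frac x{\sqrt d}\Big)\Big\rangle,\qquad\rho(x)=\chi\Big(\frac{4\|x\|^2}d\Big)-\chi\Big(\frac{\|x\|^2}d-1\Big).$$

The cutoff $\rho$ equals $1$ when $\|x\|^2/d\in[1/2,2]$ and vanishes when $\|x\|^2/d\notin(1/4,3)$. Our random potential on $\mathbb R\times\mathbb R^d$ is

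$$U(\theta,x)=\frac{\theta^2+\|x\|^2}2+\rho(x)\Phi(q(x))-\beta Y(x)\sin\theta,\qquad Y(x)=\rho(x)G(q(x))\sin g(x),\tag{3.3}$$

where $0\le\beta\le\ell^{-28}$. The last term is needed only in Section 4.

**Proposition 2 (Regularity).** *With probability at least $1-2/\ell$, the potential (3.3) satisfies A1–A3 with $\mu=9/10$.*

*Proof.* See Appendix A.2. ∎

### 3.3 Concentration of the posterior

Let $\pi_0(dx)\propto e^{-U(0,x)}dx$, which does not depend on $\xi_0$. Its draws are far apart, and they lie in the set

$$O=\{x:\rho(x)=G(q(x))=1\},$$

on which every chain is solved.

**Proposition 3.** *We always have $\pi_0^{\otimes2}(\|x-x'\|<\sqrt d)\le e^{-\ell}$. With probability at least $1-e^{-\ell}$, we also have $\pi_0(O)\ge1-e^{-\ell}$.*

*Proof.* See Appendix A.3. ∎

### 3.4 A censored oracle

Consider queries $(\theta_t,x_t)$, $1\le t\le Q$, to (3.3), and put $u_t=x_t/\sqrt d$. If $\|u_t\|>2$, the answer is known in advance, and we replace the query by one at the origin. Thus $\|u_t\|\le2$.

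We attach labels to the queries, using only their positions. Define recursively, with $\max\emptyset=0$,

$$a_s(t)=\max\{m_s(t'):t'<t,\ \|u_t-u_{t'}\|<\eta_s\},$$

$$m_s(t)=\begin{cases}\min\{a_s(t)+1,T_s\}&\text{if }a_r(t)=T_r\text{ for all }r<s,\\0&\text{otherwise.}\end{cases}$$

Here $a_s(t)$ counts the levels of chain $s$ already seen nearby, and $m_s(t)$ counts those shown to query $t$. We call $t$ *deep* if $a_s(t)=T_s$ for all $s$. When there are no chains, every query is deep.

The *censored oracle* answers query $t$ using (3.3) with two changes. It replaces $q_{s,j}$ by zero for $j>m_s(t)$, and it replaces $g$ by zero unless $t$ is deep. Its answer depends only on the following coefficients, which we call *uncovered* at time $t$:

- those of $\xi_{s,j}$ in $I(u_t/\eta_s)$, for $j\le m_s(t)$;
- those of $\xi_0$ in $I(u_t)$, if $t$ is deep.

**Proposition 4.** *Run an algorithm with $Q\le e^{\ell/4}$ queries against both oracles, with the same seed. With probability at least $1-e^{-\ell}$, the two runs coincide and every query with $x_t\in O$ is deep.*

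*Proof.* See Appendix A.4. ∎

The next statement is deterministic, and it is where the nesting is used.

**Proposition 5 (Deep queries lie on a short path).** *For any $Q$ query points, the deep queries, if there are any, can be listed in some order $t_1,\dots,t_m$ such that*

$$1+\sum_{i=2}^m\min\{1,\|u_{t_i}-u_{t_{i-1}}\|\}\le\frac Q\Gamma.\tag{3.4}$$

*Proof.* See Appendix A.5. ∎

### 3.5 Global lower bound

**Theorem 1.** *There is a universal constant $C_1$ such that the following holds. Let $\kappa\ge2$, let $S\ge2$ and $N,d_\theta\ge1$ be integers, and let $d_x\ge(\kappa^S\lambda_N)^{C_1}$. Suppose that, for every $U$ satisfying A1–A3, an algorithm with $Q$ queries has output law within total variation distance $1/2$ of $\pi^N_\star$. Then*

$$Q\ge N\bigg(\frac{\kappa^{\frac12-\frac1{2S}}}{\lambda_N^{C_1}}-1\bigg).$$

*The same bound holds for sampling $\pi^{\otimes N}$ with queries to $V$, where $\pi\propto e^{-V}$ and $V$ satisfies A1–A3 on $\mathbb R^{d_x}$.*

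*Proof.* Take $n=N$. We may assume $Q\le N\sqrt\kappa$, so that $Q+N\le e^{\ell/4}$. Use (3.3) with $\beta=0$, and extend it to the remaining coordinates by adding half their squared norm. A query to the extension is simulated by one query to (3.3). Under $\pi^N_\star$, the projections of the $N$ particles onto $\mathbb R^d$ are independent with law $\pi_0$. We append the corresponding $N$ outputs of the algorithm to its list of queries.

Fix a potential for which the conclusions of Propositions 2 and 3 hold. With probability at least $1-2N^2e^{-\ell}$, exact draws all lie in $O$ and are pairwise at least $\sqrt d$ apart. The outputs therefore have this property with probability at least $1/2-2N^2e^{-\ell}$.

Now average over the potential and apply Proposition 4. With positive probability, the extended run contains $N$ deep queries whose points $u_t$ are pairwise at least $1$ apart. Since $\min\{1,\|u-u'\|\}$ is a metric, the left side of (3.4) is then at least $N$. Hence $N\le(Q+N)/\Gamma$.

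Finally, $\ell\le2C_0\lambda_N$ and $\lambda_N\ge\log4>1$, so $\ell$ is bounded by a universal power of $\lambda_N$. For a suitable $C_1$, this gives both $d\le d_x$ and the stated bound. The parameter played no role in the argument, so the last assertion follows as well. ∎

### 3.6 Cost bounds

Two choices of $S$ are shown below. The notation $\tilde\Omega$ hides powers of $\log(\kappa N)$.

| $S$ | Latent dimension | Lower bound on $1+Q/N$ |
|---|---|---|
| fixed | $(\kappa\log 2N)^{O(1)}$ | $\tilde\Omega(\kappa^{1/2-1/(2S)})$ |
| $1+\lceil\log\kappa\rceil$ | $\kappa^{O(\log\kappa)}(\log 2N)^{O(1)}$ | $\tilde\Omega(\sqrt\kappa)$ |

In particular, for each $\delta>0$ there is $c>0$ with the following property. For large $\kappa$, and in a dimension $d_x$ polynomial in $\kappa$, the cost is at least $N\kappa^{1/2-\delta}$ for every $N\le\exp(d_x^{\,c})$.

## 4 Extension to arbitrary estimators

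An estimator need not sample (1.1). It may average over time, reweight its particles or use control variates. To cover all such methods, we hide a sign $\omega\in\{-1,1\}$ in the field $g$, which only deep queries can see. Take $n=Q$ and

$$\beta=\ell^{-28},\qquad\tau=\ell^{-2}\min\{1,\Gamma/Q\}^{1/2},\qquad\alpha=\omega\tau.$$

The sign $\omega$ determines the sign of the maximiser, but a censored run cannot detect it.

**Proposition 6.** *For each $\omega$, with probability at least $1-1/\ell$, we have $\omega\bar\theta^\star\ge\beta\tau/8$.*

**Proposition 7.** *Run an algorithm with $Q$ queries against the censored oracle. The laws of its output for $\omega=1$ and $\omega=-1$ are within total variation distance $\sqrt{2/\ell}$.*

*Proof of Propositions 6 and 7.* See Appendix B. ∎

**Theorem 2.** *There is a universal constant $C_2$ such that the following holds. Let $\kappa\ge2$, let $S\ge2$ and $Q,d_\theta\ge1$ be integers, and let $d_x\ge d_\theta(\kappa^S\lambda_Q)^{C_2}$. For every algorithm with $Q$ queries and output $\hat\theta$, there is a potential satisfying A1–A3 for which*

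$$\mathbb E\|\hat\theta-\bar\theta^\star\|^2\ge\frac{d_\theta}{\mu\,\lambda_Q^{C_2}}\min\bigg\{1,\frac{\kappa^{\frac12-\frac1{2S}}}Q\bigg\}.$$

*Proof.* First consider (3.3) with a uniformly random sign $\omega$. By Proposition 7, a censored run has $\omega\hat\theta\le0$ with probability at least $(1-\sqrt{2/\ell})/2$. Combine this with Propositions 2, 4 and 6. With probability at least $1/3$, the potential satisfies A1–A3 and the true run has $|\hat\theta-\bar\theta^\star|\ge\beta\tau/8$. Let $\Pi$ be the law of the potential conditioned on A1–A3. Under $\Pi$, every algorithm with $Q$ queries has mean squared error at least $\beta^2\tau^2/192$.

For general $d_\theta$, draw $U_1,\dots,U_{d_\theta}$ independently from $\Pi$. Split $x$ into blocks $x^1,\dots,x^{d_\theta}\in\mathbb R^d$ and a remainder $x^0$, and set

$$U(\theta,x)=\sum_{i=1}^{d_\theta}U_i(\theta_i,x^i)+\tfrac12\|x^0\|^2.$$

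The Hessian is block diagonal, so A1–A3 hold. The $i$th coordinate of $\bar\theta^\star$ is the maximiser for $U_i$. An algorithm for $U$ yields an algorithm for $U_i$ with the same number of queries, by treating the other blocks as part of the seed. Summing over $i$, the average risk is at least

$$\frac{d_\theta\beta^2\tau^2}{192}\ge\frac{d_\theta}{\mu\,\ell^{72}}\min\bigg\{1,\frac{\kappa^{\frac12-\frac1{2S}}}Q\bigg\}.$$

Some potential has at least this risk, and $\ell$ is bounded by a universal power of $\lambda_Q$. ∎

**Remark 1.** Compared with (2.1), the theorem says that $Q$ evaluations buy an inverse temperature of at most about $1+Q/\sqrt\kappa$. In these models $\frac12I\preceq\nabla^2K\preceq2I$, and each coordinate of $\nabla_\theta U$ has posterior variance at most $1$ (see Appendix B.1). The factor $\sqrt\kappa$ therefore comes neither from an ill-conditioned marginal likelihood nor from a noisy score. It is the price of reaching each new posterior draw.

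## 5 Lower bounds for sampling and optimisation

The closest work is that of Chewi, de Dios Pont, Li, Lu and Narayanan [7]. They prove that one draw from a centred Gaussian in dimension $d_x$ needs $\tilde\Omega(\min\{\sqrt\kappa\log d_x,d_x\})$ gradient queries. As Example 1 shows, Gaussian models cannot force more than $d_x$ such queries, however many draws are required, and a single Hessian query determines them. Ge, Lee and Lu [14] show that estimating a normalising constant to relative error $\varepsilon$ needs $d_x^{1-o(1)}\varepsilon^{-2+o(1)}$ queries at constant condition number. Their bound captures the Monte Carlo rate but has no factor in $\kappa$.

More recent lower bounds concern the dimension dependence of one draw [27], the number of parallel rounds [11], and Gaussian variational inference [21]. We know of no earlier published bound in which a power of $\kappa$ multiplies a number of draws far larger than the dimension.

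On the side of upper bounds, write (1.1) in the coordinates $(\sqrt N\theta,x_1,\dots,x_N)$, which is the rescaling of [1] up to a common factor. It then has condition number at most $\kappa$, and one query to its potential costs $N$ queries to $U$. For $\kappa=2$, the sampler of [20] thus reaches total variation distance $1/10$ with $N(d_\theta+Nd_x)^{o(1)}$ queries. A large latent dimension alone therefore cannot force a polynomial cost per particle. The same reduction shows that raising the exponent $1/2$ in Theorem 1 would also raise it for a single draw. For general $\kappa$, independent draws can be produced with $\tilde O(\kappa d_x^{1/5})$ expected queries each [6].

Several tools in our proof are borrowed. Chains go back to the lower bounds of convex optimisation [18]. Versions with flat regions and random directions, which resist randomised or higher-order methods, appear in [26, 5]; see also [2]. Hiding a small bias among random local perturbations is classical in numerical integration [3] and is used in [14]. The feature map is a smooth form of locality-sensitive hashing [9], and the second moment argument in Proposition 3 is standard for spin glasses [23]. To our knowledge, the nesting of chains over several spatial scales and the path bound (3.4) are new.

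## 6 Conclusions

IPLA pays separately for each particle. We have shown that, in the worst case, every method must pay nearly $\sqrt\kappa$ evaluations for each one. This is true whether the method samples the particle measure or only matches its accuracy, and it is still true after a number of evaluations exponential in a power of the dimension.

The results have limitations. We prove no matching upper bound for general models. In polynomial dimension we reach every exponent below $1/2$, while $1/2$ itself, up to logarithms, requires dimension $\kappa^{O(\log\kappa)}$ in our construction. The constants $C_1$ and $C_2$ are large, so the theorems concern rates rather than practical problem sizes. They do show that a guarantee for sharing work between particles must use structure beyond convexity and a Lipschitz Hessian. It would be useful to know which statistical models have such structure.

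# Appendix

## A Proofs of Section 3

We use two standard Gaussian tools. The first is the interpolation formula [25, Section 7.2]. Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $t\operatorname{diag}(c_i)$, where $t,c_i\in[0,1]$. If $F_1,F_2$ are smooth and bounded, with bounded first and second derivatives, then

$$\frac d{dt}\mathbb E[F_1(Z)F_2(Z')]=\sum_ic_i\,\mathbb E[\partial_iF_1(Z)\,\partial_iF_2(Z')].\tag{A.1}$$

The second is a bound on suprema.

**Lemma 1.** *Let $\mathcal X$ lie in a Euclidean ball of radius $e^\ell$ and dimension at most $5d$. Let $F$ map $\mathcal X$ into a Euclidean space, with $\|F\|\le\sigma$ and Lipschitz constant at most $\sigma e^{20\ell}$. If $\xi$ is standard Gaussian, then $\mathbb E\sup_{\mathcal X}|\langle\xi,F\rangle|\le\sigma\ell\sqrt d$.*

*Proof.* For $0<t\le2$, the set $F(\mathcal X)\cup\{0\}$ is covered by $\mathcal N(t)\le(e^{22\ell}/t)^{5d}$ balls of radius $\sigma t$. Dudley's inequality [25, Theorem 8.1.3] bounds the expectation by $C\sigma\int_0^2\sqrt{\log\mathcal N(t)}\,dt\le C\sigma\sqrt{d\ell}\le\sigma\ell\sqrt d$. ∎

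### A.1 Proof of Proposition 1

Let $p=\ell^2$. Choose a smooth $1$-periodic function $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $0$ on $[0,\frac12-\frac1p]$ and $\pi/2$ on $[\frac12,1-\frac1p]$, with $|\vartheta^{(r)}|\le Cp^r$ for $r\le4$. Put $\psi=(\cos\vartheta,\sin\vartheta)$. Modulo $1$, the components $\psi_1,\psi_2$ vanish outside the closed arcs $J_1=[-\frac1p,\frac12]$ and $J_2=[\frac12-\frac1p,1]$, respectively. Let $J(t)=\{i:t\in J_i \bmod 1\}$.

Take independent $\zeta_j\sim\mathcal N(0,I_d)$ and $\upsilon_j$ uniform on $[0,1]$, for $j\le p$. Define

$$t_j(u)=\langle\zeta_j,u\rangle+\upsilon_j,\qquad f(u)=\bigotimes_{j=1}^p\psi(t_j(u)),\qquad\mathcal J(u)=\prod_{j=1}^pJ(t_j(u)).$$

Then $f(u)$ is a unit vector with nonnegative entries, indexed by $\{1,2\}^p$. Its entries outside $\mathcal J(u)$ vanish near $u$. We compute four expectations.

First, both arcs have length $\frac12+\frac1p$, so $\mathbb E|\mathcal J(u)|=(1+2/p)^p\le8$.

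Second, for unit vectors $e_1,\dots,e_r$, the derivative $D^rf(u)[e_1,\dots,e_r]$ is a sum of $p^r$ terms. Each has norm at most $Cp^r$ times the absolute value of a product of $r$ standard Gaussian variables. The $L^2$ norm of the sum is therefore at most $Cp^{2r}\le\ell^{5r}/2$.

Third, let $\|u-u'\|\ge1$. The variable $t_j(u') \bmod 1$ is uniform and independent of $t_j(u)-t_j(u')$, which is Gaussian with variance at least $1$. Modulo $1$, this Gaussian has density at least $1-2\sum_{m\ge1}e^{-2\pi^2m^2}\ge\frac12$. Hence, with probability at least $\frac12(\frac12-\frac1p)^2\ge\frac1{10}$, we have $t_j(u')\notin J_2$ and $t_j(u)\notin J_1$. On this event the sum $\sum_{i\in J(t_j(u'))}\psi_i(t_j(u))^2$ vanishes, and it is always at most $1$. By independence over $j$,

$$\mathbb E\sum_{i\in\mathcal J(u')}f_i(u)^2\le e^{-p/10}\le e^{-21\ell}.$$

Fourth, $\mathbb E|J(t_j(u))\setminus J(t_j(u'))|\le2\,\mathbb E|\langle\zeta_j,u-u'\rangle|\le2\|u-u'\|$. An element of $\mathcal J(u)\setminus\mathcal J(u')$ must lie in this difference in some coordinate $j$. Thus $\mathbb E|\mathcal J(u)\setminus\mathcal J(u')|\le16p\|u-u'\|\le\ell^3\|u-u'\|$.

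Now take $M$ independent copies $f^1,\dots,f^M$. Put $\phi=M^{-1/2}(f^1,\dots,f^M)$, and let $I(u)$ be the disjoint union of their sets $\mathcal J(u)$. We apply the uniform law of large numbers [19, Lemma 2.4]. It states that empirical means converge uniformly, in probability, over a compact parameter set, provided the summand has an integrable envelope and is almost surely continuous at each fixed parameter.

All four quantities satisfy these conditions, with the squared norm in the second case. At fixed $u,u'$, almost surely no phase is an endpoint of an arc, and the envelopes are polynomials in the $\|\zeta_j\|$. For large $M$, some realisation therefore satisfies properties 2–4 and $|I(u)|\le9M$.

Finally, $\sum_i\phi_i(u)\le|I(u)|^{1/2}\le3\sqrt M$. The entries of each copy of $f(u)$ sum to at least $1$, which gives $\sum_i\phi_i(u)\ge\sqrt M$. ∎

### A.2 Proof of Proposition 2

*The fields.* For $1\le r\le3$, apply Lemma 1 with $\sigma=\ell^{5r}$ to

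$$F(u,w,e_1,\dots,e_r)=w\otimes D^r\phi(u)[e_1,\dots,e_r].$$

Here $\|u\|\le2\kappa$, while $w\in\mathbb R^{T_s}$ and $e_i\in\mathbb R^d$ range over unit balls. The Lipschitz condition follows from property 2 of Proposition 1. By Markov's inequality, the $r$th derivative of $u\mapsto(\langle\xi_{s,j},\phi(u)\rangle)_j$ is bounded by $\ell^{5r+3}\sqrt d$ on the ball, except with probability $\ell^{-2}$.

The same holds for the centred part of $\langle\xi_0,\phi\rangle$. Its mean contributes at most $3\ell^{5r}$, by properties 1 and 2. Outside an event of probability $3(S+1)/\ell^2\le2/\ell$, we therefore have, for $\|x\|\le2\sqrt d$ and $1\le r\le3$,

$$\|D^rq_s(x)\|\le(\ell^9/\eta_s)^r\,d^{(1-r)/2},\qquad\|D^rg(x)\|\le\ell^{9r}.\tag{A.2}$$

We work on this event from now on.

*The chains.* When chains are present, $\kappa\ge\ell^{20}$, $\eta_s\ge1/T$ and $T_s\le2\eta_sT$. For the full vector $q=(q_1,\dots,q_S)$, (A.2) gives

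$$\|D^rq\|\le\kappa^{r/2}d^{(1-r)/2}.\tag{A.3}$$

We have $0\le h\le\kappa^4$, $0\le h'\le1$, $-\kappa^{-3}\le h''\le C$ and $|h'''|\le C$. The difference operator has norm at most $2$, and $4(7T_s)^2\le\kappa$. Hence

$$-\kappa^{-2}I\preceq\nabla^2H_s\preceq CT_s^2I,\qquad\|D^rH_s\|\le\kappa^6\quad(0\le r\le3).$$

The amplitudes decrease geometrically, so $\|D^iG_s\|\le Cb_s^{-i}$ for $i\le3$. Consider the $r$th derivative of the $s$th summand of $\Phi$. A term in which $i$ derivatives fall on $G_{s-1}$ is at most $C\kappa^{6-10i}b_s^{2-r}$. Summing these terms gives

$$\Big\|\nabla^2\Phi-\bigoplus_sG_{s-1}\nabla^2H_s(z_s/b_s)\Big\|\le\kappa^{-3},\qquad\|D^3\Phi\|\le\kappa^{-3},\qquad\|D^r\Phi\|\le B\quad(0\le r\le3).\tag{A.4}$$

These bounds are deterministic, and $\Phi\ge0$.

Now expand the second and third derivatives of $\rho\cdot(\Phi\circ q)$, using $\|D^r\rho\|\le Cd^{-r/2}$. A term that contains a derivative of $\rho$, or a second or third derivative of $q$, is at most $CB\kappa^{3/2}/\sqrt d\le1/\kappa$. Only two terms remain. The first is $\rho\,D^3\Phi[Dq,Dq,Dq]$, which has norm at most $\kappa^{-3/2}$. The second is $\rho\,Dq^\top\nabla^2\Phi\,Dq$. By (A.2)–(A.4), its eigenvalues are at least $-2/\kappa$ and at most

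$$C\sum_{s=1}^ST_s^2\,\frac{\ell^{18}}{\eta_s^2}+\kappa^{-2}\le CST^2\ell^{18}\le\frac{C\kappa}\ell.$$

*The coupling.* By (A.3) and $\|D^iG\|\le C\kappa^{-10i}$, the derivatives of $\rho\cdot(G\circ q)$ up to order three are bounded by $C$. This also holds without chains. By (A.2), those of $\beta Y(x)\sin\theta$ are bounded by $C\beta\ell^{27}\le C/\ell$.

Altogether,

$$(1-C/\ell)I\preceq\nabla^2U\preceq(1+C\kappa/\ell)I,\qquad\|D^3U\|\le C/\ell.$$

Since $\kappa\ge2$, this gives A1 and A2 with $\mu=9/10$. A3 holds because $\rho$ vanishes near the origin. ∎

### A.3 Proof of Proposition 3

Put $\epsilon=e^{-d/16}\le e^{-3B^2-10\ell}$. The usual $\chi^2$ tail bounds give

$$\nu(\rho<1)\le2\epsilon,\qquad\nu^{\otimes2}(\|x-x'\|<\sqrt d)\le\epsilon.\tag{A.5}$$

Since $0\le\Phi\le B$, we have $d\pi_0/d\nu\le e^B$, and the first claim follows. Without chains, $\pi_0=\nu$ and the second claim follows too. Assume from now on that chains are present.

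*Step 1: the Gibbs measure in the chain coordinates.* Let $\bar Z=\int e^{-\Phi}d\nu\ge e^{-B}$ and $\bar\pi=\bar Z^{-1}e^{-\Phi}\nu$. If $G(z)<1$, then for some $s$ we have $G_{s-1}(z)=1$ and $z_{s,T_s}<2b_s$.

Condition on values of $z_1,\dots,z_{s-1}$ with $G_{s-1}=1$, and write $w=z_s/b_s$ and $A=49T_s^3$. Up to an additive constant, $\Phi$ equals $b_s^2H_s(w)$ plus the later summands. These add up to a number in $[0,b_s^2]$.

If $w_{T_s}<2$, the increments $w_{j-1}-w_j$ sum to at least $5T_s$. The function $h$ is nonnegative and nondecreasing, with $h(t)\ge t-3$ for $t\le\kappa$, and $\kappa-3\ge T_s$. Whether or not some increment exceeds $\kappa$, it follows that $\sum_jh(w_{j-1}-w_j)\ge T_s$. Hence $H_s(w)\ge A$.

On the other hand, $H_s$ vanishes on the cube $[7T_s-2,7T_s]^{T_s}$. The corresponding set of $z_s$ has Gaussian measure at least $e^{-b_s^2A/2}$. The conditional probability that $w_{T_s}<2$ is thus at most $\exp(-b_s^2A/2+b_s^2)\le e^{-b_s^2}$. Consequently,

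$$\bar\pi(G<1)\le Se^{-\kappa^{20}}\le e^{-5\ell}.\tag{A.6}$$

*Step 2: the normalising constant.* Let $Z=\int e^{-\Phi(q(x))}\nu(dx)$. For fixed $x$, the vector $q(x)$ is standard Gaussian, so $\mathbb EZ=\bar Z$. The cross-covariance of $q(x)$ and $q(x')$ is diagonal with entries in $[0,1]$. Let $c(x,x')$ be the largest entry. By (A.1), the bound $\|\nabla\Phi\|\le B$ and Grönwall's lemma,

$$\mathbb E\,e^{-\Phi(q(x))-\Phi(q(x'))}\le\bar Z^2e^{B^2c(x,x')}.$$

By (3.2) and (A.5), $c(x,x')\le e^{-10\ell}$ outside a set of pairs of measure $5\epsilon$. Hence

$$\mathbb EZ^2/\bar Z^2\le\exp(B^2e^{-10\ell})+5\epsilon e^{B^2}\le1+e^{-2\ell}.$$

By Chebyshev's inequality, $Z\ge\bar Z/2$ except with probability $4e^{-2\ell}$. In that case $\int e^{-\rho\Phi(q)}d\nu\ge Z-2\epsilon\ge\bar Z/4$.

*Step 3: the mass outside $O$.* By (A.5) and (A.6),

$$\mathbb E\int_{O^c}e^{-\rho\Phi(q)}d\nu\le2\epsilon+\bar Z\,\bar\pi(G<1)\le e^{-4\ell}\bar Z.$$

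By Markov's inequality, the integral is at most $e^{-2\ell}\bar Z$ except with probability $e^{-2\ell}$. Together with Step 2, this gives $\pi_0(O^c)\le4e^{-2\ell}\le e^{-\ell}$ with probability at least $1-5e^{-2\ell}\ge1-e^{-\ell}$. ∎

### A.4 Proof of Proposition 4

Without chains there is nothing to prove. Otherwise, consider the censored run and the event

$$\mathcal E=\{|q_{s,j}(x_t)|<b_s\text{ for all }t,\ s\text{ and }j>a_s(t)\},$$

in which $q$ denotes the true fields.

*The conclusion holds on $\mathcal E$.* Nothing is censored at a deep query. If $t$ is not deep, let $s$ be the first index with $a_s(t)<T_s$. The chains $r<s$ are uncensored, and $m_s(t)=a_s(t)+1$.

Near $x_t$, each $q_{s,j}$ with $j>a_s(t)$ is smaller than $b_s$ in absolute value, both before and after censoring. In particular $\chi(q_{s,T_s}/b_s)=0$ there. So $x_t\notin O$, and the later chains and $Y$ drop out of both potentials. The terms of $H_s$ with $j\ge a_s(t)+2$ also vanish, because their increments are smaller than $2$.

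All remaining terms involve only uncensored fields, so the two potentials agree near $x_t$. By induction on $t$, the two runs coincide.

*The event $\mathcal E$ is likely.* Let $\mathcal F_t$ be generated by the seed and the coefficients uncovered up to time $t$. The point $x_t$, its labels, and the indices to be uncovered at time $t$ are $\mathcal F_{t-1}$-measurable. By induction, given $\mathcal F_{t-1}$, the coefficients not yet uncovered are independent and have their original laws.

Fix $t,s,j$. Let $\Delta_{t'}\subset I(u_{t'}/\eta_s)$ index the coefficients of $\xi_{s,j}$ first uncovered at time $t'$. Then

$$q_{s,j}(x_t)=R+\sum_{t'<t}\ \sum_{i\in\Delta_{t'}}(\xi_{s,j})_i\,\phi_i(u_t/\eta_s),$$

where, given $\mathcal F_{t-1}$, the remainder $R$ is centred Gaussian with variance at most $1$.

Suppose $j>a_s(t)$. If $t'<t$ and $\Delta_{t'}\ne\emptyset$, then $m_s(t')\ge j$, so $\|u_t-u_{t'}\|\ge\eta_s$ by the definition of $a_s(t)$. The inner sum is therefore bounded in absolute value by

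$$X_{t'}=\sup\Big\{\Big|\sum_{i\in\Delta_{t'}}(\xi_{s,j})_i\,\phi_i(u)\Big|:\ \|u\|\le2\kappa,\ \|u-u_{t'}/\eta_s\|\ge1\Big\}.$$

Apply Lemma 1 conditionally on $\mathcal F_{t'-1}$, with $\sigma=e^{-10\ell}$, as properties 2 and 3 allow. This gives $\mathbb EX_{t'}\le e^{-10\ell}\ell\sqrt d\le e^{-9\ell}$. Hence

$$\mathbb P\big(j>a_s(t),\ |q_{s,j}(x_t)|\ge b_s\big)\le2e^{-(b_s-1)^2/2}+Qe^{-9\ell}\le e^{-2\ell}.$$

There are at most $Q\kappa\le e^\ell$ triples $(t,s,j)$, so $\mathbb P(\mathcal E^c)\le e^{-\ell}$. ∎

### A.5 Proof of Proposition 5

Without chains we have $\Gamma<1$, and (3.4) is trivial. Otherwise, let

$$P_s=\{t:a_r(t)=T_r\text{ for all }r\le s\}.$$

Thus $P_0$ contains all queries and $P_S$ consists of the deep ones. Give an edge $\{t,t'\}$ the length $\|u_t-u_{t'}\|$. We construct forests $F_0,\dots,F_S$ on subsets of $\{1,\dots,Q\}$ such that $F_s$ contains $P_s$ and each of its trees has at least $T_s$ vertices. In particular, $F_s$ has at most $Q/T_s$ trees.

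Let $F_0$ consist of $Q$ isolated vertices. Given $F_{s-1}$, repeatedly join two different trees by an edge of length less than $\eta_s$, until this is no longer possible. This adds at most $Q\eta_s/T_{s-1}$ to the total length. Then delete the trees that do not meet $P_s$, and call the result $F_s$.

We check the size of the surviving trees. If $a_s(t)\ge1$, there is $t'<t$ with $\|u_t-u_{t'}\|<\eta_s$ and $m_s(t')=a_s(t)$. By the definition of $m_s$, this implies $t'\in P_{s-1}$ and $a_s(t')\ge a_s(t)-1$. Starting from $t\in P_s$, we can take this step $T_s$ times. We obtain $T_s+1$ distinct elements of $P_{s-1}$, with consecutive distances less than $\eta_s$. They are all vertices of $F_{s-1}$, so after the joining they lie in the tree of $t$. This completes the induction.

List the deep vertices of $F_S$ tree by tree, in depth-first order. Within a tree, the distances between consecutive listed vertices sum to at most twice the length of the tree. Each change of tree contributes at most $1$. The left side of (3.4) is therefore at most

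$$\frac Q{T_S}+2Q\sum_{s=1}^S\frac{\eta_s}{T_{s-1}}\le(2S+1)\,Q\,T^{1/S-1}\le\frac Q\Gamma.\qquad∎$$

## B Proofs of Section 4

### B.1 Proof of Proposition 6

We have $\partial_\theta U=\theta-\beta Y\cos\theta$ with $|Y|\le1$. Taking moments under the posterior at $\theta$,

$$K''(\theta)=\mathbb E_\theta[\partial^2_\theta U]-\operatorname{Var}_\theta(\partial_\theta U)\in[1-\beta-\beta^2,\,1+\beta]\subset[\tfrac12,2].$$

Also $K'(0)=-\beta W$, where $W=\int Y\,d\pi_0$. Thus $\bar\theta^\star$ has the sign of $W$, and $|\bar\theta^\star|\ge\beta|W|/2$. It suffices to show that $\omega W\ge\tau/4$ with the stated probability.

Condition on chain coefficients for which $\pi_0(O)\ge1-e^{-\ell}$. For $\|x\|\le2\sqrt d$, the variable $\omega g(x)$ is Gaussian with variance $1$. Its mean lies in $[\tau,3\tau]$, by property 1 of Proposition 1. Hence $\mathbb E[\omega\sin g(x)]\ge e^{-1/2}\sin\tau$, and so $\mathbb E[\omega W]\ge\tau/2$.

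By (A.1),

$$|\operatorname{Cov}(\sin g(x),\sin g(x'))|\le\langle\phi(x/\sqrt d),\phi(x'/\sqrt d)\rangle.$$

Proposition 3 and (3.2) then give $\operatorname{Var}W\le e^{-10\ell}+e^{-\ell}\le2e^{-\ell}$. Since $\tau^2\ge\ell^{-15}/Q\ge e^{-\ell/2}$, Chebyshev's inequality yields $\mathbb P(\omega W<\tau/4)\le32e^{-\ell/2}$. Adding the probability $e^{-\ell}$ of the excluded chain coefficients proves the claim. ∎

### B.2 Proof of Proposition 7

The uncovered coefficients of $\xi_0$ are indexed by the union of the windows $I(u_t)$ of the deep queries. List these queries as in Proposition 5. By properties 1 and 4 of Proposition 1, the size of the union is at most

$$9M+M\sum_{i=2}^m\min\{9,\ \ell^3\|u_{t_i}-u_{t_{i-1}}\|+e^{-\ell}\}\le M\Big(\frac{\ell^3Q}\Gamma+1\Big).$$

This bound holds on every run.

The output is a function of the seed and the uncovered coefficients. Given the past, a newly uncovered coefficient of $\xi_0$ has law $\mathcal N(\omega\tau M^{-1/2},1)$. The relative entropy between its laws for the two signs is $2\tau^2/M$. All other coefficients have the same law for both signs.

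By the chain rule, the relative entropy between the two runs is at most

$$2\tau^2\Big(\frac{\ell^3Q}\Gamma+1\Big)\le\frac4\ell.$$

Pinsker's inequality gives the result. ∎
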